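# Disturbance Attenuation Regulator with Precomputed Linear Controllers: Sharp Worst-Case Rates for the Signal Bound Finite Horizon Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how closely the finite horizon signal bound disturbance attenuation regulator (SiDAR) can be approximated using $r$ linear controllers computed offline. We consider the state feedback problem under the assumptions of Mannini and Rawlings, whose optimal policy reruns a Riccati recursion online.

If the policy must select one stored controller at each stage, the least relative excess cost, in the worst case over plants, is of order $r^{-2}$. If it may combine the stored controllers linearly, with arbitrary weights, the least excess is $e^{-2\pi\sqrt r}$ up to absolute constant factors. Both statements hold for every horizon.

The upper bounds use explicit multiples of the optimal $H_\infty$ multiplier and are uniform in the plant, dimensions, horizon, initial state, and disturbance budget. The root-exponential lower bound uses an explicit plant with about $2r$ states and applies to all linear controllers, including time-varying controllers with memory. A loss of $\varepsilon$ can therefore be guaranteed for all plants with $\ln^2(1/\varepsilon)/(4\pi^2)+O(\ln(1/\varepsilon))$ controllers, and the leading constant cannot be reduced.

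## 1 Introduction

The signal bound disturbance attenuation regulator (SiDAR) minimizes the worst-case quadratic cost of a linear system when the initial state is known and the disturbance has a given energy budget. It connects $H_\infty$ control, which is optimal at the origin, with the linear quadratic regulator, which is optimal when the budget is zero.

Didinsky and Başar [5] showed that this game has a pure saddle point in one region of initial states and a mixed saddle point in the other. Mannini and Rawlings [9] gave a recursive feedback solution for every initial state. Their gain comes from a Riccati recursion with a multiplier $\lambda$ that is optimized for the current state and remaining budget. Every trial multiplier requires a new sweep over the remaining horizon. They consider offline computation by gridding the state and budget, and set it aside because of the curse of dimensionality [9, Remarks 11 and 12]. Their steady-state version solves a semidefinite program at each stage [10].

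Online interpolation of stored controllers is an established device in predictive control [2], and there is reason to expect it to work here. Maday, Patera, and Turinici [8] proved that logarithmically spaced samples approximate a one-parameter coercive problem at an exponential rate. Closest to our setting, Al Daas and Gould [1] showed that the solutions of a trust-region problem, as the radius varies, lie near a subspace of low dimension. They use the bound $\lceil\ln(16\gamma)\ln(4/\varepsilon)/\pi^2\rceil$ of Beckermann and Townsend [3], where $\gamma$ is a cross ratio of the spectral interval and the multiplier interval. For piecewise constant approximation of solution paths, the order $\varepsilon^{-1/2}$ is known [7].

These results do not settle the question for the SiDAR. Their constants depend on the problem, and the multiplier can be arbitrarily close to the spectrum, so $\gamma$ is unbounded over plants. Truncating the multiplier interval suggests that order $\ln^2(1/\varepsilon)$ samples should suffice. It does not give a feedback guarantee, the best exponent, or a limit on what other controllers could achieve.

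Under Assumptions 1 and 2 below, both taken from [9], we prove that:

- linear combinations of $r$ explicit controllers lose at most $e^{18-2\pi\sqrt r}$ in relative cost, for every plant, horizon, initial state, and budget
- for each $r$, there is a plant on which every policy that linearly combines $r$ linear controllers loses at least $e^{-20-2\pi\sqrt r}$
- selecting among $r$ linear controllers has worst-case loss of exact order $r^{-2}$
- with one table for each starting stage and a stored plan, the first guarantee holds from every stage, relative to the optimal cost for the current state and remaining budget

The approximation tools are classical. Root-exponential rational approximation goes back to Newman [12], weighted Blaschke estimates of the kind in Lemma 15 to Ganelius [6], and square root spacing of poles is explained by Trefethen, Nakatsukasa, and Weideman [14]. Our contributions are the reduction of the feedback problem to a weighted approximation problem that is free of the plant data, and the matching bounds.

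Section 2 poses the problem and states the main theorem. Section 3 constructs the controllers, and Section 4 gives the lower bounds. Section 5 evaluates the bounds numerically, and Section 6 summarizes. The appendix contains the supporting lemmas and the longer proofs.

*Notation:* A prime denotes transposition, $|\cdot|$ the two-norm, and $\mathcal R(M)$ the range of $M$. Bold letters denote stacked sequences, such as $\mathbf w=(w_0,\dots,w_{N-1})$. The Loewner order is written $\preceq$.

## 2 Problem Set Up

The system and cost are

$$x_{k+1}=Ax_k+Bu_k+Gw_k,\qquad V(x_0,\mathbf u,\mathbf w)=\sum_{k=0}^{N-1}(x_k'Qx_k+u_k'Ru_k)+x_N'P_fx_N$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $Q\succeq0$, $P_f\succeq0$, and $R\succ0$. A *plant* is a tuple $(A,B,G,Q,R,P_f)$, of any dimensions, that satisfies the following two assumptions. They are Assumptions 2 and 3 of [9].

**Assumption 1.** $\mathcal R(G)\subseteq\mathcal R(B)$.

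**Assumption 2.** $G'P_fG\ne0$.

Fix a budget $\alpha>0$. A *policy* chooses $u_k$ as a function of $x_0,w_0,\dots,w_{k-1}$. Its worst-case cost $W(x_0)$ is the supremum of $V$ over $|\mathbf w|^2\le\alpha$. Let $V^*(x_0,\alpha)$ be the infimum of $W(x_0)$ over policies. This is the value of the Bellman recursion in [9], multiplied by $2\alpha$. The *loss* of a policy is

$$\sup_{x_0\in\mathbb R^n}\frac{W(x_0)}{V^*(x_0,\alpha)}-1 .$$

### 2.1 Riccati Recursion

Starting from $\Pi_N=P_f$, define the following functions of $\lambda$:

$$M_k=\begin{bmatrix}B'\Pi_{k+1}B+R&B'\Pi_{k+1}G\\G'\Pi_{k+1}B&G'\Pi_{k+1}G-\lambda I\end{bmatrix},\qquad
\begin{bmatrix}K_k\\J_k\end{bmatrix}=-M_k^{-1}\begin{bmatrix}B'\\G'\end{bmatrix}\Pi_{k+1}A,$$

$$\Pi_k=Q+A'\Pi_{k+1}(A+BK_k+GJ_k).$$

We use the feasibility bound $\lambda_1>0$ constructed in [9, Propositions 6 and 7]. We index it as in Proposition 6 there, so that it covers stage $0$. It has two properties.

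1. For $\lambda\ge\lambda_1$ and $0\le k<N$, the matrix $M_k(\lambda)$ is nonsingular, $\Pi_k(\lambda)\succeq0$ is continuous in $\lambda$, and $G'\Pi_{k+1}(\lambda)G\preceq\lambda I$.
2. The matrix $\lambda_1I-G'\Pi_{k+1}(\lambda_1)G$ is singular for at least one such $k$.

Let $\Phi_0=I$ and $\Phi_{k+1}=(A+BK_k+GJ_k)\Phi_k$. For a given $x_0$, define the stationary sequences $\mathbf u(\lambda)$ and $\mathbf z(\lambda)$, and the number $p(\lambda)$, by

$$u_k(\lambda)=K_k\Phi_kx_0,\qquad z_k(\lambda)=J_k\Phi_kx_0,\qquad p(\lambda)=x_0'\Pi_0(\lambda)x_0 .$$

### 2.2 Controller Libraries

**Definition 3 (Library).** A *library of size $r$* consists of linear maps

$$\phi_k^j(x_0,u_0,w_0,\dots,u_{k-1},w_{k-1})\in\mathbb R^m,\qquad 1\le j\le r,\quad 0\le k<N .$$

A policy *selects* from the library if $u_k\in\{\phi_k^1,\dots,\phi_k^r\}$ always holds. It *interpolates* the library if $u_k\in\operatorname{span}\{\phi_k^1,\dots,\phi_k^r\}$ always holds.

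The library may depend on the plant, horizon, and budget. The index or weights may depend on the history in any way. In particular, every scheduled feedback $u_k=\sum_j\theta_j(k,x_k,b_k)K_k^jx_k$, where $b_k$ is the remaining budget, interpolates a library.

For a given plant and budget, take the infimum of the loss over all libraries of size $r$ and all policies that interpolate them. Let $E^{\rm int}_{r,N}$ be the supremum of this quantity over plants and budgets. Define $E^{\rm sel}_{r,N}$ in the same way for selection.

**Theorem 4 (Worst-case loss of a library).** *For all $r\ge1$ and $N\ge1$,*

$$e^{-20}\,e^{-2\pi\sqrt r}\le E^{\rm int}_{r,N}\le e^{18}\,e^{-2\pi\sqrt r},\qquad
\frac1{48r^2}\le E^{\rm sel}_{r,N}\le\tan^2\frac{\pi}{2r+2}.$$

**Proof.** The upper bounds are Propositions 5 and 7, and the lower bounds are Corollary 11 and Proposition 12. Proposition 7 assumes $r\ge9$. For $r\le8$ we have $E^{\rm int}_{r,N}\le E^{\rm sel}_{r,N}\le1<e^{18-2\pi\sqrt r}$. $\square$

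## 3 Precomputed Solution

### 3.1 Selection

Proposition 5 gives a table of gains from which one entry is chosen at stage $0$ and then kept.

**Proposition 5 (Selection).** *Let Assumptions 1 and 2 hold. Set $\psi=\pi/(2r+2)$ and $\nu_j=\lambda_1/\sin^2(j\psi)$ for $1\le j\le r$. The policy $u_k=K_k(\nu_j)x_k$, with $j$ minimizing $p(\nu_j)+\nu_j\alpha$, has loss at most $\tan^2\psi$.*

**Proof sketch.** Using the multiplier $\lambda_1/c$ when $\lambda_1/s$ is optimal loses at most $(s-c)^2/(c(1-c))$. The intervals of $s$ on which this is at most $\tan^2\psi$ cover $[0,1]$. See Section 7.1 for the complete argument.

### 3.2 Interpolation

Given distinct multipliers $\nu_1,\dots,\nu_r>\lambda_1$, define the library

$$\phi_k^j=K_k(\lambda_1)x_k+\big(K_k(\nu_j)-K_k(\lambda_1)\big)\Phi_k(\nu_j)x_0. \tag{1}$$

Controller $j$ follows the stationary trajectory for $\nu_j$ and applies the optimal $H_\infty$ gain to deviations from it. This separation of a reference from an error feedback is familiar from tube methods [11]. Once $\lambda_1$ is known, the library takes $r+1$ Riccati sweeps to compute. It does not depend on $\alpha$.

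Proposition 6 bounds the cost of any affine combination of these controllers by a function of $r$ variables.

**Proposition 6 (Cost bound).** *Let Assumptions 1 and 2 hold. Set $Z_{ij}=\mathbf z(\nu_i)'\mathbf z(\nu_j)$, $\Lambda=\operatorname{diag}(\nu_j-\lambda_1)$, and $\Theta=\{\theta\in\mathbb R^r:\sum_j\theta_j=1\}$. Define*

$$U(\theta)=\lambda_1\alpha+\sum_j\theta_jp(\nu_j)-\theta'Z\Lambda\theta+2\sqrt{\alpha\,\theta'\Lambda Z\Lambda\theta}. \tag{2}$$

1. *For $\theta\in\Theta$, the policy $u_k=\sum_j\theta_j\phi_k^j$ satisfies $W(x_0)\le U(\theta)$.*
2. *The function $U$ is convex on $\Theta$ and attains its minimum there.*
3. *For $i\ne j$, $Z_{ij}=(p(\nu_i)-p(\nu_j))/(\nu_j-\nu_i)$.*

**Proof sketch.** An affine combination of stationary controls is the best response to the same combination of stationary disturbances. The $H_\infty$ inequality bounds the cost of deviating from this pair, and the resulting bound can be maximized in closed form. See Section 7.1.

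We now choose the multipliers. For $r\ge9$, set

$$r_2=\lceil\sqrt r\,\rceil-2,\qquad r_1=r-r_2,\qquad L=2\pi\sqrt{r_1-1/2},$$

and define

$$\begin{aligned}
c_j&=\tanh^2(t_j/2),\quad t_j=L-2\pi\sqrt{j-1}, &&1\le j\le r_1,\\
c_{r_1+i}&=1-e^{-(2i-1)\pi+\zeta_i}, &&1\le i\le r_2 .
\end{aligned} \tag{3}$$

Here the $\zeta_i\in[-0.1,0.1]$ are any numbers that make $c_1,\dots,c_r$ distinct. The nodes $c_j\in(0,1)$ are the same for all plants.

**Proposition 7 (Interpolation).** *Let Assumptions 1 and 2 hold, let $r\ge9$, and set $\nu_j=\lambda_1/c_j$. For every $N$, $x_0$, and $\alpha>0$,*

$$\min_{\theta\in\Theta}U(\theta)\le(1+\varepsilon_r)V^*(x_0,\alpha),\qquad \varepsilon_r:=e^{18-2\pi\sqrt r}. \tag{4}$$

**Proof sketch.** The proof has three steps. The excess cost is first bounded by a weighted error in approximating $1/(\lambda-\sigma)$ by the functions $1/(\nu_j-\sigma)$ on $[0,\lambda_1]$. The first $r_1$ nodes then supply a small Blaschke product. Finally, one of the remaining nodes, chosen near $\lambda_1/\lambda$, offsets the singularity of the weight at $\lambda=\lambda_1$. See Section 7.1.

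### 3.3 Policy and Implementation

The policy of [9] is optimal from every stage, so it benefits when the disturbance wastes its budget. The approximation can retain this property.

Apply Propositions 6 and 7 to the problem that starts at stage $k$, with its own feasibility bound $\lambda_{k+1}$ and multipliers $\lambda_{k+1}/c_j$. For state $x$ and budget $b$, let $V_k^*(x,b)$ be its optimal cost and $U_k(x,b)$ the minimum of (2). Call the policy given by the minimizing weights the *plan* from $(k,x,b)$. Algorithm 1 replaces the stored plan only when the new one has at least as good a bound. This safeguard is borrowed from suboptimal predictive control [13].

**Algorithm 1 (Interpolation with replanning).** Set $b_0=\alpha$ and $\bar V=\infty$. For $k=0,\dots,N-1$:

1. Measure $x_k$ and compute $U_k(x_k,b_k)$.
2. If $U_k(x_k,b_k)\le\bar V$, store the new plan and set $\bar V=U_k(x_k,b_k)$.
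3. Apply the control $u_k$ of the stored plan.
4. Subtract $x_k'Qx_k+u_k'Ru_k$ from $\bar V$, and set $b_{k+1}=b_k-|w_k|^2$.

**Corollary 8 (Guarantee from every stage).** *Let Assumptions 1 and 2 hold, let $r\ge9$, and let $|\mathbf w|^2\le\alpha$.*

1. *Under Algorithm 1, the cost incurred from each stage $k$ onward is at most $(1+\varepsilon_r)V_k^*(x_k,b_k)$.*
2. *If the new plan is always adopted, the policy is the state feedback*
$$u_k=\sum_j\theta_j(k,x_k,b_k)K_k(\lambda_{k+1}/c_j)x_k ,$$
*and the cost from stage $k$ onward is at most $(1+\varepsilon_r)^{N-k}V_k^*(x_k,b_k)$.*

**Proof.** The proof of Proposition 6 also covers a zero budget. The bound (4) extends to that case because $U$ is nondecreasing in $\alpha$ and $V^*(x,\alpha)\to V^*(x,0)$ as $\alpha\downarrow0$. The limit follows by applying the disturbance-free optimal control in open loop.

For item 1, steps 2 to 4 preserve the following invariant: completing the stored plan costs at most $\bar V$ for every disturbance within the remaining budget. Hence the terminal cost is at most the final value of $\bar V$. Each stage lowers $\bar V$ by at least the stage cost. The cost from stage $k$ is therefore at most the value of $\bar V$ after step 2, which is at most $U_k(x_k,b_k)$.

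For item 2, the remainder of a plan is a policy for the problem starting at the next stage. Thus

$$x_k'Qx_k+u_k'Ru_k+V_{k+1}^*(x_{k+1},b_{k+1})\le U_k(x_k,b_k)\le(1+\varepsilon_r)V_k^*(x_k,b_k).$$

Backward induction from $V_N^*(x,b)=x'P_fx$ gives the claim. $\square$

**Remark 9 (Computation).** By item 3 of Proposition 6, the data of (2) are the $2r$ quadratic forms $p(\nu_j)$ and $|\mathbf z(\nu_j)|^2$ in the state. Their matrices are computed offline. One stage then takes $O(rn(n+m))$ operations, plus a convex program in $r$ variables whose size does not depend on the plant or horizon. The table for one starting stage holds $O(rn(n+Nm))$ numbers, and Algorithm 1 uses $N$ such tables. These counts assume exact arithmetic. The multipliers cluster near $\lambda_1$, and we do not analyze rounding error.

## 4 Lower Bounds

Let $\Gamma=\operatorname{diag}(d_1,\dots,d_m)$ with $0<d_i\le1$, and consider

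$$A=\begin{bmatrix}0&0\\I&0\end{bmatrix},\quad B=\begin{bmatrix}0\\\Gamma^{1/2}\end{bmatrix},\quad G=\begin{bmatrix}0\\I\end{bmatrix},\quad Q=P_f=I_{2m},\quad R=I_m. \tag{5}$$

This plant is stable and satisfies all four assumptions of [9]. Proposition 10 shows that an error in the first control cannot be recovered later.

**Proposition 10 (Cost of the first control).** *Let $N\ge1$, $\xi\in\mathbb R^m\setminus\{0\}$, $0<\mu<1$, and $y_\mu=(\Gamma+\mu I)^{-1}\xi$. For the plant (5), with $x_0=(\xi,0)$ and $\alpha=(1-\mu)^2|y_\mu|^2$,*

$$V^*(x_0,\alpha)=V_\mu:=|\xi|^2+y_\mu'(I+\Gamma)y_\mu .$$

*Every policy with first control $u_0$ satisfies $W(x_0)\ge V_\mu+|u_0+\Gamma^{1/2}y_\mu|^2$.*

**Proof.** Write $y=y_\mu$. The controls $u_0=-\Gamma^{1/2}y$ and $u_k=0$ for $k\ge1$ give, for $|\mathbf w|^2\le\alpha$,

$$V=|\xi|^2+y'\Gamma y+\mu^2|y|^2+2\mu y'w_0+|\mathbf w|^2\le V_\mu .$$

Conversely, write an arbitrary first control as $u_0=-\Gamma^{1/2}y+v$. Take $w_0=(1-\mu)y$ and all later disturbances zero. Then $x_1=(0,y+\Gamma^{1/2}v)$, so

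$$V\ge|\xi|^2+|v-\Gamma^{1/2}y|^2+|y+\Gamma^{1/2}v|^2=V_\mu+v'(I+\Gamma)v .\qquad\square$$

Now fix any budget $\alpha>0$, a library, and $\xi$. Let $\mathcal U$ be the set of the $r$ vectors $\phi_0^j((\xi,0))$ in the case of selection, or their span in the case of interpolation. For each $\mu$, a positive multiple of $\xi$ meets the budget condition in Proposition 10. The library is linear and the costs are quadratic, so this scale factor cancels. A policy with loss $\varepsilon$ must therefore satisfy

$$\operatorname{dist}(-\Gamma^{1/2}y_\mu,\mathcal U)^2\le\varepsilon V_\mu\qquad\text{for all }\mu\in(0,1). \tag{6}$$

**Corollary 11 (Lower bound for selection).** *For the plant (5) with $m=d_1=1$, and any $N\ge1$ and $\alpha>0$, every policy that selects from a library of size $r$ has loss at least $1/(48r^2)$.*

**Proof.** Take $\xi=1$. Then $y_\mu$ ranges over $(1/2,1)$ and $V_\mu\le3$. By (6), $r$ intervals of length $2\sqrt{3\varepsilon}$ cover an interval of length $1/2$. $\square$

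For interpolation, the $d_i$ must be spread over many scales. Set

$$m=r+\lceil\sqrt r\,\rceil,\quad \bar L=2\pi\sqrt m,\quad \tau_i=\frac{4\pi}3\big(i^{3/2}-(i-1)^{3/2}\big),\quad d_i=e^{\tau_i-\bar L}. \tag{7}$$

**Proposition 12 (Lower bound for interpolation).** *For the plant given by (5) and (7), and any $N\ge1$ and $\alpha>0$, every policy that interpolates a library of size $r$ has loss at least $e^{-20-2\pi\sqrt r}$.*

**Proof sketch.** The optimal first controls for $\mu=d_1,\dots,d_m$ form a scaled Cauchy matrix. Estimates for its inverse convert (6) into an upper bound on the trace of the projector onto $\mathcal U^\perp$. That trace is at least $m-r$. See Section 7.1.

**Remark 13 (Scope).** Linearity of the library was used only to rescale $\xi$. Varying the budget instead gives the same lower bounds for nonlinear library elements, provided they do not depend on the budget and the loss is maximized over budgets. The plant in Proposition 12 grows with $r$ and has an increasingly ill-conditioned $B$. A fixed plant may admit a smaller loss.

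## 5 Numerical Examples

The table evaluates Theorem 4. Each entry is a library size for guaranteeing the stated loss over all plants, at any horizon.

| Loss | Selection, necessary | Selection, sufficient | Interpolation, sufficient |
|---|---|---|---|
| $10^{-4}$ | 15 | 157 | 19 |
| $10^{-6}$ | 145 | 1,570 | 26 |
| $10^{-12}$ | 144,338 | 1,570,796 | 53 |

For example, 26 controllers are within one part in a million of the optimal cost for each of the 300-state systems in [9, Section 5.2], at every initial state and budget. The factors $e^{18}$ and $e^{-20}$ have not been optimized.

## 6 Summary

The finite horizon SiDAR can be approximated from offline data without a grid on the state space. In the worst case over plants, the least loss with $r$ linear controllers is $\Theta(r^{-2})$ under selection and $\Theta(e^{-2\pi\sqrt r})$ under interpolation. Multipliers that depend on the plant only through $\lambda_1$ attain both rates.

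The interpolation bound is independent of the horizon for policies that store a plan. For feedback on $(x_k,b_k)$ alone we prove the weaker bound $(1+\varepsilon_r)^N-1$. This has the optimal order in $r$ for each fixed $N$. We have not determined whether its dependence on $N$ is necessary.

## 7 Appendix

Completing the square at each stage gives, for $\lambda\ge\lambda_1$ and all $\mathbf u,\mathbf w$,

$$V-\lambda|\mathbf w|^2=p(\lambda)+\sum_{k=0}^{N-1}\delta_k'M_k\delta_k,\qquad \delta_k=\begin{bmatrix}u_k-K_kx_k\\w_k-J_kx_k\end{bmatrix}. \tag{8}$$

The lower right block of $M_k$ is negative semidefinite, so

$$u_k=K_k(\lambda)x_k\ \text{ for all }k\quad\Longrightarrow\quad V\le p(\lambda)+\lambda|\mathbf w|^2. \tag{9}$$

The cost is the squared norm of a linear function of $(x_0,\mathbf u,\mathbf w)$ and is strictly convex in $\mathbf u$. Orthogonal projection therefore gives

$$V=f(\mathbf w)+\big|F(\mathbf u-\bar{\mathbf u}(x_0,\mathbf w))\big|^2,\qquad f(\mathbf w)=|a+T\mathbf w|^2. \tag{10}$$

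Here $F$ and $T$ do not depend on $x_0$, $F$ is injective, $a$ is linear in $x_0$, and $\bar{\mathbf u}$ is linear in $(x_0,\mathbf w)$. Set $H=T'T$ and $h=T'a$.

The next lemma collects the properties of this stacked form. The value formula in item 3 is known [5, 9]. We prove it for completeness, using two disturbances in the boundary case in the spirit of the mixed strategies of [5].

**Lemma 14 (Stacked form).** *Let Assumptions 1 and 2 hold.*

1. *$0\preceq H\preceq\lambda_1I$.*
2. *For $\lambda\ge\lambda_1$, we have $\mathbf u(\lambda)=\bar{\mathbf u}(x_0,\mathbf z(\lambda))$, $(\lambda I-H)\mathbf z(\lambda)=h$, and*
$$f(\mathbf w)-\lambda|\mathbf w|^2=p(\lambda)-(\mathbf w-\mathbf z(\lambda))'(\lambda I-H)(\mathbf w-\mathbf z(\lambda)). \tag{11}$$
3. *There is a least $\lambda^*\ge\lambda_1$ with $|\mathbf z(\lambda^*)|^2\le\alpha$, and $V^*=p(\lambda^*)+\lambda^*\alpha\ge\lambda_1\alpha$.*
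4. *For $\lambda\ge\lambda^*$, we have $p(\lambda)\le p(\lambda^*)$ and $\lambda^2|\mathbf z(\lambda)|^2\le\lambda_1V^*$.*

**Proof.** Item 1 follows from (9) and (10) with $x_0=0$ and $\lambda=\lambda_1$.

All $\delta_k$ vanish at $(\mathbf u(\lambda),\mathbf z(\lambda))$. By (8), this is a stationary point of $V-\lambda|\mathbf w|^2$, with value $p(\lambda)$. Differentiating (10) gives the first two identities of item 2. Expanding $f(\mathbf w)-\lambda|\mathbf w|^2$ about $\mathbf z(\lambda)$ gives (11).

The norm $|\mathbf z(\lambda)|$ is continuous on $[\lambda_1,\infty)$. For $\lambda>\lambda_1$ it equals $|(\lambda I-H)^{-1}h|$, so it is nonincreasing and tends to zero. Hence $\lambda^*$ exists, and (9) gives $V^*\le p(\lambda^*)+\lambda^*\alpha$. If $|\mathbf z(\lambda^*)|^2=\alpha$, the reverse inequality follows from $V^*\ge f(\mathbf z(\lambda^*))$ and (11).

Otherwise $\lambda^*=\lambda_1$ and $|\mathbf z(\lambda_1)|^2<\alpha$. Choose $k$ and $v\ne0$ with $G'\Pi_{k+1}(\lambda_1)Gv=\lambda_1v$. Let $(\mathbf u^t,\mathbf w^t)$ be the sequences generated from $x_0$, at $\lambda=\lambda_1$, by $\delta_k=(0,tv)$ and $\delta_j=0$ for $j\ne k$. They are affine in $t$. The entries $u_0^t,\dots,u_k^t$ and $w_0^t,\dots,w_{k-1}^t$ do not depend on $t$. There are $t_-<0<t_+$ with $|\mathbf w^{t_\pm}|^2=\alpha$.

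By (8), $V(x_0,\mathbf u^{t_\pm},\mathbf w^{t_\pm})=p(\lambda_1)+\lambda_1\alpha$. The same identity gives $\nabla_{\mathbf u}V(x_0,\mathbf u^t,\mathbf w^t)=t\mathbf g$ for a fixed vector $\mathbf g$. This vector vanishes after stage $k$, because $\delta_k$ does not depend on later controls.

The responses $\mathbf v^\pm$ of any policy to $\mathbf w^{t_\pm}$ agree through stage $k$. Thus $\mathbf g'(\mathbf v^\pm-\mathbf u^{t_\pm})$ is the same number for both signs, and its product with $t_\pm$ is nonnegative for one of them. For that sign, convexity in $\mathbf u$ gives $V(x_0,\mathbf v^\pm,\mathbf w^{t_\pm})\ge p(\lambda_1)+\lambda_1\alpha$. Since $p\ge0$, this proves item 3.

By (11), $p(\lambda)=\max_{\mathbf w}(f(\mathbf w)-\lambda|\mathbf w|^2)$ is nonincreasing. For $\lambda\ge\lambda^*$, the sequence $\mathbf z=\mathbf z(\lambda)$ is within the budget and satisfies $\lambda\mathbf z=T'(a+T\mathbf z)$. Hence $\lambda^2|\mathbf z|^2\le\lambda_1f(\mathbf z)\le\lambda_1V^*$. $\square$

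Both root-exponential bounds rest on the kernel

$$\kappa(t)=\ln\coth\frac{|t|}2=2\sum_{l\ge0}\frac{e^{-(2l+1)|t|}}{2l+1}.$$

On $(0,\infty)$ it is positive, decreasing, and convex, with derivative $-1/\sinh t$. Termwise integration gives

$$\int_{\mathbb R}\kappa(t)\,dt=\frac{\pi^2}2,\qquad \int_{\mathbb R}|t|\,\kappa(t)\,dt=4\sum_{l\ge0}(2l+1)^{-3}<4.21. \tag{12}$$

The following lemma is an explicit estimate of Ganelius type [6] for the nodes (3).

**Lemma 15 (Blaschke product).** *Let $\beta(\sigma)=\prod_{j=1}^{r_1}(\sigma-c_j)/(1-c_j\sigma)$. Then*

$$(1-\sigma)\beta(\sigma)^4\le4e^{8-L}\qquad\text{for }0\le\sigma\le1 .$$

**Proof.** We may assume that $\sigma<1$ and that $\sigma$ is not a node. Write $\sigma=\tanh^2(t/2)$ with $t\ge0$. The $j$th factor of $\beta$ is $\tanh\frac{t-t_j}2\tanh\frac{t+t_j}2$, so

$$-\ln|\beta(\sigma)|=\sum_j\big(\kappa(t-t_j)+\kappa(t+t_j)\big).$$

The points $\pm t_j$ divide $[-L,L]$ into cells. Each cell has length $\Delta\le2\pi$ and has unit mass under the density $(L-|\tau|)/(2\pi^2)$. The mean of this density over the cell is $1/\Delta$, and its Lipschitz constant is $1/(2\pi^2)$. Therefore

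$$\frac1\Delta\ge\frac{L-|\tau|-\pi}{2\pi^2}\qquad\text{for every }\tau\text{ in the cell.}$$

On a cell that does not contain $t$, convexity shows that the mean of $\kappa(t-\cdot)$ is at most the average of its endpoint values. Suppose a cell contains $t$, at distances $l_1$ and $l_2$ from its ends. Integration by parts gives $\int_0^l\kappa\le l\kappa(l)+l$. Since $\kappa$ is decreasing, the mean over this cell is at most

$$\frac{l_1\kappa(l_1)+l_2\kappa(l_2)}{l_1+l_2}+1\le\frac{\kappa(l_1)+\kappa(l_2)}2+1 .$$

Now sum over the cells. The function $L-|\tau|-\pi$ is negative outside $[-L,L]$, and $|\tau|\le t+|t-\tau|$. With (12), we obtain

$$-\ln|\beta(\sigma)|\ge\int_{\mathbb R}\kappa(t-\tau)\frac{L-|\tau|-\pi}{2\pi^2}\,d\tau-1\ge\frac{L-t-\pi}4-\frac{4.21}{2\pi^2}-1\ge\frac{L-t-8}4 .$$

The claim follows from $1-\sigma=\cosh^{-2}(t/2)\le4e^{-t}$. $\square$

For the lower bound, let $I_i=[2\pi\sqrt{i-1},\,2\pi\sqrt i\,]$ and let $\Delta_i$ be its length. The function $\eta(t)=t/(2\pi^2)$ is a probability density on each $I_i$, and its mean there is the number $\tau_i$ in (7). In particular, the $d_i$ are distinct and lie in $(0,1)$.

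**Lemma 16 (Cauchy matrix).** *For $1\le i,j\le m$, let $C_{ij}=1/(d_i+d_j)$ and $g_{ij}=e^{-|\tau_i-\tau_j|/2}$. Then*

$$\sum_i\Delta_ig_{ij}\le15,\qquad |(C^{-1})_{ij}|\le1.26\,e^{\bar L/2}\,\Delta_i\Delta_j\,(d_id_j)^{3/4}g_{ij}.$$

**Proof.** On $I_i$ we have $\Delta_i\eta\le2\sqrt i/(\sqrt i+\sqrt{i-1})\le2$. For $i\ne j$, the function $e^{-|t-\tau_j|/2}$ is convex on $I_i$. Jensen's inequality gives $\Delta_ig_{ij}\le2\int_{I_i}e^{-|t-\tau_j|/2}dt$. The sum is therefore at most $\Delta_j+8\le2\pi+8<15$.

Cauchy's classical inversion formula [4] gives

$$|(C^{-1})_{ij}|=\frac{4d_id_j}{d_i+d_j}\,\chi_i\chi_j,\qquad \chi_i=\prod_{k\ne i}\frac{d_i+d_k}{|d_i-d_k|}=\exp\sum_{k\ne i}\kappa(\tau_k-\tau_i).$$

Apply Jensen's inequality on each $I_k$ with $k\ne i$. The omitted cell satisfies $\int_{I_i}\kappa(t-\tau_i)\eta(t)\,dt\ge\kappa(\Delta_i)$. Using $t\le\tau_i+\max(t-\tau_i,0)$ and (12), we find

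$$\ln\chi_i\le\int_0^\infty\kappa(t-\tau_i)\eta(t)\,dt-\kappa(\Delta_i)\le\frac{\tau_i}4+\frac{4.21}{4\pi^2}+\ln\frac{\Delta_i}2 .$$

Hence $\chi_i\le0.56\,\Delta_id_i^{1/4}e^{\bar L/4}$. Combining this with $d_id_j/(d_i+d_j)\le(d_id_j)^{1/2}g_{ij}$ proves the second bound. $\square$

### 7.1 Proofs of Main Results

Replace $(G,\mathbf w,\alpha,\lambda)$ by $(G/\sqrt{\lambda_1},\sqrt{\lambda_1}\,\mathbf w,\lambda_1\alpha,\lambda/\lambda_1)$. This leaves the costs, the control gains, and $U$ unchanged. In the proofs of Propositions 5 and 7 we may therefore assume $\lambda_1=1$.

**Proof of Proposition 5.** Let $s=1/\lambda^*$ and $\nu=1/c>1$. We claim that

$$p(\nu)+\nu\alpha\le\Big(1+\frac{(s-c)^2}{c(1-c)}\Big)V^*. \tag{13}$$

If $\lambda^*=1$, items 3 and 4 of Lemma 14 give $p(\nu)+\nu\alpha\le V^*+(\nu-1)\alpha\le\nu V^*$. This is (13) with $s=1$.

If $\lambda^*>1$, then $\mathbf z=\mathbf z(\lambda^*)$ satisfies $|\mathbf z|^2=\alpha$ and $f(\mathbf z)=V^*$. Also $(\nu I-H)(\mathbf z-\mathbf z(\nu))=(\nu-\lambda^*)\mathbf z$. Evaluate (11) at the multiplier $\nu$ and $\mathbf w=\mathbf z$, and use items 1 and 4 of Lemma 14:

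$$p(\nu)+\nu\alpha-V^*=(\nu-\lambda^*)^2\,\mathbf z'(\nu I-H)^{-1}\mathbf z\le\frac{(\nu-\lambda^*)^2}{(\nu-1)(\lambda^*)^2}V^* .$$

This is again (13).

For $c=\sin^2(j\psi)$, the inequality $(s-c)^2\le c(1-c)\tan^2\psi$ holds exactly when

$$\frac{\sin((j-1)\psi)\sin(j\psi)}{\cos\psi}\le s\le\frac{\sin(j\psi)\sin((j+1)\psi)}{\cos\psi}.$$

Consecutive intervals share an endpoint. The first starts at $0$, and the last ends at $1$ because $(r+1)\psi=\pi/2$. The result follows from (9) and (13). $\square$

**Proof of Proposition 6.** Set $D=\lambda_1I-H\succeq0$ and

$$\hat{\mathbf u}=\sum_j\theta_j\mathbf u(\nu_j),\qquad \hat{\mathbf z}=\sum_j\theta_j\mathbf z(\nu_j),\qquad \hat x_k=\sum_j\theta_j\Phi_k(\nu_j)x_0 .$$

The weights sum to one, so these form a trajectory from $x_0$, and $\hat{\mathbf u}=\bar{\mathbf u}(x_0,\hat{\mathbf z})$. By (1), the policy is $u_k-\hat u_k=K_k(\lambda_1)(x_k-\hat x_k)$. Applying (9) to the deviation gives

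$$V(0,\mathbf u-\hat{\mathbf u},\mathbf w-\hat{\mathbf z})\le\lambda_1|\mathbf w-\hat{\mathbf z}|^2 .$$

By linearity of $\bar{\mathbf u}$, the second term of (10) is the same for the deviation as for the actual trajectory. Hence $V(x_0,\mathbf u,\mathbf w)\le\Psi(\mathbf w)$, where

$$\begin{aligned}\Psi(\mathbf w)&:=f(\mathbf w)+(\mathbf w-\hat{\mathbf z})'D(\mathbf w-\hat{\mathbf z})\\&=|a|^2+\hat{\mathbf z}'D\hat{\mathbf z}+2(h-D\hat{\mathbf z})'\mathbf w+\lambda_1|\mathbf w|^2 .\end{aligned} \tag{14}$$

Therefore

$$\max_{|\mathbf w|^2\le\alpha}\Psi(\mathbf w)=|a|^2+\hat{\mathbf z}'D\hat{\mathbf z}+2\sqrt\alpha\,|h-D\hat{\mathbf z}|+\lambda_1\alpha. \tag{15}$$

Lemma 14 gives $h-D\hat{\mathbf z}=\sum_j\theta_j(\nu_j-\lambda_1)\mathbf z(\nu_j)$. Setting $\mathbf w=0$ in (11) gives $p(\nu)=|a|^2+h'\mathbf z(\nu)$. Substituting these identities shows that (15) equals $U(\theta)$, which proves item 1.

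The right side of (15) is a continuous, convex, coercive function of $D^{1/2}\hat{\mathbf z}$. This vector is linear in $\theta$ and ranges over an affine subspace, which proves item 2.

Finally, $h=(\nu_iI-H)\mathbf z(\nu_i)=(\nu_jI-H)\mathbf z(\nu_j)$ gives

$$p(\nu_i)-p(\nu_j)=h'\mathbf z(\nu_i)-h'\mathbf z(\nu_j)=(\nu_j-\nu_i)Z_{ij}.\qquad\square$$

**Proof of Proposition 7.**

**Reduction to a scalar problem.** Set $\lambda=\max\{\lambda^*,(1-e^{-2\pi r_2})^{-1}\}$ and $\mathbf z=\mathbf z(\lambda)$. Then $\lambda>1$ and $0\le\lambda-\lambda^*\le2e^{-2\pi r_2}$. Items 3 and 4 of Lemma 14 give

$$p(\lambda)+\lambda\alpha\le(1+2e^{-2\pi r_2})V^*,\qquad |\mathbf z|^2\le V^*/\lambda^2. \tag{16}$$

For $\theta\in\Theta$, put $\tilde{\mathbf z}=\mathbf z-\hat{\mathbf z}$. Substitute (11) into (14) and write $\mathbf v=\mathbf w-\mathbf z$. We obtain

$$U(\theta)\le p(\lambda)+\lambda\alpha+\max_{\mathbf v}\big[(\mathbf v+\tilde{\mathbf z})'(I-H)(\mathbf v+\tilde{\mathbf z})-\mathbf v'(\lambda I-H)\mathbf v\big].$$

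The quadratic term in $\mathbf v$ is $-(\lambda-1)|\mathbf v|^2$, so

$$U(\theta)\le p(\lambda)+\lambda\alpha+\frac{\tilde{\mathbf z}'(I-H)(\lambda I-H)\tilde{\mathbf z}}{\lambda-1}. \tag{17}$$

**Choice of weights.** Let $s=1/\lambda$ and $\mu=1-s\in[e^{-2\pi r_2},1)$. By (3), there is a node $c$ among the last $r_2$ for which $\mu_0=1-c$ satisfies $|\ln(\mu/\mu_0)|\le\pi+0.1$. Put $\nu=1/c$ and

$$\rho(\sigma)=\frac{\nu-\lambda}{\nu-\sigma}\,\beta(\sigma)\beta(s).$$

We claim that there is $\theta\in\Theta$ with

$$\frac{1-\rho(\sigma)}{\lambda-\sigma}=\sum_{j=1}^r\frac{\theta_j}{\nu_j-\sigma}. \tag{18}$$

If $\lambda\in\{\nu,\nu_1,\dots,\nu_{r_1}\}$, then $\rho\equiv0$ and the claim is immediate. Otherwise $\beta(1/s)\beta(s)=1$ gives $\rho(\lambda)=1$. The left side of (18) then has only simple poles, all among the $\nu_j$. It is asymptotic to $-1/\sigma$ at infinity because $\rho(\infty)=0$. Its partial fraction expansion is thus of the form (18), with $\sum_j\theta_j=1$.

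Evaluating (18) at $H$ and applying the result to $h$ gives $\tilde{\mathbf z}=\rho(H)\mathbf z$. By (16) and $0\preceq H\preceq I$, the last term of (17) is at most $V^*\max_{0\le\sigma\le1}\mathcal E(\sigma)$, where

$$\mathcal E(\sigma)=\frac{(1-\sigma)(\lambda-\sigma)}{\lambda^2(\lambda-1)}\rho(\sigma)^2=\frac{(1-\sigma)(1-s\sigma)(s-c)^2}{(1-s)(1-c\sigma)^2}\,\beta(\sigma)^2\beta(s)^2 .$$

**Scalar estimate.** Since $\mathcal E(1)=0$, assume $d=1-\sigma>0$. We have $1-s\sigma\le d+\mu$ and $1-c\sigma\ge\max(d,\mu_0)$. Lemma 15 gives $\beta(\sigma)^2\beta(s)^2\le4e^{8-L}/\sqrt{d\mu}$. Hence

$$\mathcal E(\sigma)\le4e^{8-L}\,\frac{(\mu-\mu_0)^2}{\mu^{3/2}}\cdot\frac{\sqrt d\,(d+\mu)}{\max(d,\mu_0)^2}.$$

The last factor increases for $d\le\mu_0$ and decreases for $d\ge\mu_0$. Also $(\mu-\mu_0)^2(\mu+\mu_0)=|\mu-\mu_0|\,|\mu^2-\mu_0^2|\le\max(\mu,\mu_0)^3$. Therefore

$$\mathcal E(\sigma)\le4e^{8-L}\frac{\max(\mu,\mu_0)^3}{(\mu\mu_0)^{3/2}}\le4e^{8-L+1.5(\pi+0.1)}\le e^{14.25-L}.$$

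Since $\sqrt r-2\le r_2\le\sqrt r-1$, we have $r_1-1/2\ge(\sqrt r-1/2)^2$, and so $L\ge2\pi\sqrt r-\pi$. Combining these estimates with (16) and (17),

$$\frac{U(\theta)}{V^*}-1\le\big(2e^{4\pi}+e^{14.25+\pi}\big)e^{-2\pi\sqrt r}\le e^{18-2\pi\sqrt r}.\qquad\square$$

**Proof of Proposition 12.**

**Choice of initial state.** Let the policy have finite loss $\varepsilon$, and take $\xi_i=\Delta_i^{1/2}d_i^{1/4}$. Write $y^j$ for $y_\mu$ with $\mu=d_j$, so that $y^j_i=\xi_iC_{ij}$. Considering the cases $d_i\le d_j$ and $d_i>d_j$ shows that

$$\frac{d_i^{1/2}}{(d_i+d_j)^2}\le d_j^{-3/2}g_{ij}.$$

Lemma 16 then gives $|y^j|^2\le15\,d_j^{-3/2}$. Since $|\xi|\le2|y^j|$ and $\Gamma\preceq I$, we have $V_{d_j}\le6|y^j|^2\le90\,d_j^{-3/2}$.

Let $P$ be the orthogonal projector onto $\mathcal U^\perp$. By (6),

$$|P\,\Gamma^{1/2}y^j|\le\sqrt{90\varepsilon}\;d_j^{-3/4},\qquad 1\le j\le m. \tag{19}$$

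**Inversion.** Let $\mathbf e_i$ be the $i$th coordinate vector. From $y_i^j=\xi_iC_{ij}$ we get

$$\sum_j(C^{-1})_{ji}\,\Gamma^{1/2}y^j=d_i^{1/2}\xi_i\,\mathbf e_i=\Delta_i^{1/2}d_i^{3/4}\,\mathbf e_i .$$

Apply $P$, and use (19) and both bounds of Lemma 16:

$$|P\mathbf e_i|\le1.26\,e^{\bar L/2}\Delta_i^{1/2}\sqrt{90\varepsilon}\sum_j\Delta_jg_{ij}\le\big(33000\,\varepsilon\,e^{\bar L}\Delta_i\big)^{1/2}.$$

**Dimension count.** We have $\dim\mathcal U\le r$ and $\sum_i\Delta_i=\bar L$. Therefore

$$\sqrt r\le m-r\le\operatorname{tr}P=\sum_i|P\mathbf e_i|^2\le33000\,\varepsilon\,\bar L\,e^{\bar L}.$$

Finally, $m\le(\sqrt r+1)^2$ gives $\bar L\le2\pi\sqrt r+2\pi\le4\pi\sqrt r$. Hence

$$\varepsilon\ge\frac{e^{-2\pi\sqrt r}}{33000\cdot4\pi\,e^{2\pi}}\ge e^{-20-2\pi\sqrt r}.\qquad\square$$
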